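Claude

*Autonomous unpublished manuscript*

UDC 519.61

MATHEMATICS

# THE WORST-CASE EXPONENT OF QUASICYCLIC COORDINATE RELAXATION

**Abstract.** Make $l$ steps of exact coordinate minimization of a positive definite quadratic functional with condition number at most $h>1$, using every coordinate at least once. We prove that the least possible relative decrease of the error, over all dimensions and orders, is $l^{-\beta(h)+o(1)}$. We identify $\beta(h)$ through an extremal problem in a fractional Sobolev space on the line. For orders that treat each coordinate in one burst, with pauses $l^{o(1)}$, the exponent is exactly $\frac2\pi\arcsin\frac{h-1}{h+1}$. For general orders this expression is a lower bound, and it gives the leading terms $\beta(h)\sim(h-1)/\pi$ as $h\to1$ and $1-\beta(h)\sim4/(\pi\sqrt h)$ as $h\to\infty$. Equality for fixed $h$ is left open. The exponent $\beta(h)$ also governs proximal coordinate descent for a smooth strongly convex function plus a separable convex term.

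Let $A=(a_{ij})$ be a real symmetric positive definite matrix of order $n$ with condition number $h(A)$, and let $x^*$ minimize $(Ax,x)-2(f,x)$. We study the process

$$x_{k+1}=x_k-q_ka_{i_ki_k}^{-1}r_ke_{i_k},\qquad r_k=(Ax_k-f,e_{i_k}),\qquad 0\le q_k\le2. \tag{1}$$

The error $\Delta(x)=(A(x-x^*),x-x^*)$ satisfies

$$\Delta(x_k)-\Delta(x_{k+1})=q_k(2-q_k)a_{i_ki_k}^{-1}r_k^2. \tag{2}$$

Call a chain $x_0,\dots,x_l$ *complete* if it uses every index, and *exact* if all $q_k=1$. A control is *quasicyclic* if, for some $l$, any $l$ consecutive steps use every index.

For multipliers bounded away from $0$ and $2$, A. Ostrowski [1] proved geometric convergence under quasicyclic control. S. Schechter [2] obtained convergence whenever each index recurs. Yu. I. Lyubich [3] showed that a complete chain of any length removes a fraction $\omega_n(h)\min q_k(2-q_k)$ of the error, with a coefficient depending on the dimension. For the cyclic order P. Oswald [4] found the sharp dependence on dimension, $1/\log^2n$. For quasicyclic orders, the general estimates of Hong, Wang, Razaviyayn and Luo [5] lose a factor $nl$; for (1), the Cauchy–Schwarz inequality reduces this to $l$. We determine the true power of $l$.

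**Notation.** Throughout, $h>1$, $\delta=(h-1)/(h+1)$ and $0<\alpha<1$. Superscripts denote coordinates. Let $\omega(l,h)$ be the infimum of $1-\Delta(x_l)/\Delta(x_0)$ over all $n$, $f$, $x_0\ne x^*$, all $A$ with $h(A)\le h$, and all complete exact chains of length $l$. For Lipschitz functions on the line that are constant near $-\infty$ and near $+\infty$, put

$$\langle z,v\rangle_\alpha=\iint_{s<t}\frac{(z(t)-z(s))(v(t)-v(s))}{(t-s)^{2+\alpha}}\,ds\,dt,\qquad [z]_\alpha^2=\langle z,z\rangle_\alpha .$$

For vector functions we sum over coordinates. We omit the index $\alpha$ when it is clear. A pair $(z,v)$ of such real $C^\infty$ functions is *complementary* if, for some finite union $E$ of compact intervals, $v=0$ on $E$ and $z'=0$ off $E$. This models a coordinate that moves only while its residual vanishes. Define

$$\delta_\alpha=\inf\frac{[z-v]_\alpha}{[z]_\alpha},\qquad \beta(h)=\inf\{\alpha:\delta_\alpha>\delta\},\qquad \beta_0(h)=\frac2\pi\arcsin\delta,$$

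where the first infimum is over complementary pairs with $z$ nonconstant.

**Theorem 1.** *We have $\omega(l,h)=l^{-\beta(h)+o(1)}$ as $l\to\infty$. More precisely:*

*(a) If $\alpha>\beta(h)$, there is $c=c(\alpha,h)>0$ such that every complete chain with $h(A)\le h$ satisfies*

$$\Delta(x_l)\le(1-c\,\varepsilon\,l^{-\alpha})\Delta(x_0),\qquad \varepsilon=\min_{k<l}q_k(2-q_k). \tag{3}$$

*(b) If $\alpha<\beta(h)$, then for all large $l$ there is an exact process with $h(A)\le h$, $a_{ii}=1$, $n=l-o(l)$, and a control of period $l$ using every index, for which*

$$\Delta(x_{pl})\ge(1-l^{-\alpha})^p\Delta(x_0)>0\qquad(p=0,1,\dots).$$

**Theorem 2.** *We have $\beta_0(h)\le\beta(h)<1$, and*

$$\beta(h)=\frac{h-1}{\pi}+O((h-1)^2)\quad(h\to1),\qquad \beta(h)=1-\frac4{\pi\sqrt h}+O(h^{-3/4})\quad(h\to\infty).$$

A chain has *pauses at most* $b\ge1$ if successive occurrences of any one index are at most $b$ steps apart. Nothing is required before its first or after its last occurrence. Such chains arise when a small working set moves through the coordinates.

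**Theorem 3.** *(a) If $\alpha>\beta_0(h)$, complete chains with $h(A)\le h$ and pauses at most $b$ satisfy (3) with $c=c(\alpha,h)b^{-2}$.*

*(b) If $\alpha<\beta_0(h)$ and $\eta>0$, then for all large $l$ some complete exact chain with $h(A)\le h$ and pauses at most $l^\eta$ has $\Delta(x_l)\ge(1-l^{-\alpha})\Delta(x_0)>0$.*

We conjecture that $\beta=\beta_0$, but have not proved it. Theorem 1 has the following consequences.

**Corollary 1.** *Let $h(A)\le h$ and let each index recur infinitely often. Cut the process into successive shortest complete chains. Let $l_p$ be their lengths, $\varepsilon_p$ their values of $\varepsilon$, and $\nu(k)$ the number finished by step $k$. For $\alpha>\beta(h)$, uniformly in $n$,*

$$\Delta(x_k)\le\Delta(x_0)\prod_{p=0}^{\nu(k)-1}(1-c\,\varepsilon_p\,l_p^{-\alpha}).$$

*Under quasicyclic control, the worst-case number of exact steps needed to halve the error is $l^{1+\beta(h)+o(1)}$.*

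**Corollary 2.** *Let $F(x)=\Phi(x)+\sum g_i(x^i)$, where the $g_i$ are closed proper convex functions and $\Phi$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $L\le h\mu$. Let $L_i\le L$ be a Lipschitz constant of $\partial_i\Phi$ along $e_i$. Let a step with index $i$ add to $x^i$ the minimizer $t$ of $t\,\partial_i\Phi(x)+L_it^2/2+g_i(x^i+t)$. For $\alpha>\beta(h)$, every complete chain with $F(x_0)<\infty$ satisfies*

$$F(x_l)-\min F\le\big(1-c(\alpha,h)\,l^{-\alpha}\big)\big(F(x_0)-\min F\big).$$

*This fails for every $\alpha<\beta(h)$.*

Measuring a trajectory by a weighted sum of its squared increments is a form of the multiplier method of Zames and Falb [6]. The number $\beta_0$ comes from the angle between past and future, in the sense of Helson and Szegő [7], for a power weight. Our examples resemble wavelet expansions of fractional Brownian motion [8].

Everything will follow from three lemmas.

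**Lemma 1.** *(a) With $\kappa=\sin(\pi\alpha)/(\pi\alpha)$,*

$$\frac{\sin(\pi\alpha/2)}{\sqrt{1-\kappa}+\sqrt{2-\kappa}}\le\delta_\alpha\le\sin\frac{\pi\alpha}2 .$$

*Over pairs for which $E$ is one interval, the infimum of $[z-v]/[z]$ equals $\sin(\pi\alpha/2)$. Both infima may be taken over compactly supported pairs.*

*(b) $\delta_\alpha$ is strictly increasing in $\alpha$.*

*(c) $\sqrt{1-\delta_\alpha^2}=\frac\pi2(1-\alpha)+O((1-\alpha)^{3/2})$ as $\alpha\to1$.*

**Lemma 2.** *Let $T,G:R^n\to R^n$ have Lipschitz constants at most $\delta$ and $2$, respectively, and let $x_0,\dots,x_l$ be any points. Let $K_i\subset\{0,\dots,l\}$ contain $k$ and $k+1$ whenever $x^i_{k+1}\ne x^i_k$. Put*

$$\Sigma=\sum_k\|x_{k+1}-x_k\|^2+\sum_i\sum_{k\in K_i}|(x_k-Tx_k)^i|^2 .$$

*If $\delta<\delta_\alpha$, then*

$$\sum_i\max_{j,k}|G^i(x_j)-G^i(x_k)|^2\le C(\alpha,h)\,l^\alpha\,\Sigma. \tag{4}$$

*If each $K_i$ consists of consecutive integers, the condition $\delta<\sin(\pi\alpha/2)$ suffices.*

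**Lemma 3.** *Let $(z,v)$ be a compactly supported complementary pair with $0<[z-v]_\alpha\le\delta[z]_\alpha$, and let $0<\eta<\alpha$. For all large $N$ there is a complete exact chain of length $l\le N^{1+\eta}$, with $h(A)\le h$ and $a_{ii}=1$, such that*

$$\Delta(x_l)\ge(1-N^{\eta-\alpha})\Delta(x_0)>0.$$

*If $E$ is one interval, its pauses are at most $N^\eta$.*

**Deduction of the theorems and corollaries.** By Lemma 1, $\delta_\alpha=\frac\pi2\alpha+O(\alpha^2)$ as $\alpha\to0$, and $\delta_\alpha\to1$ as $\alpha\to1$. Moreover, $\delta_\alpha<\delta$ for $\alpha<\beta(h)$, and $\delta_\alpha>\delta$ for $\alpha>\beta(h)$. Theorem 2 follows from Lemma 1(a), (c) and the equality $\sqrt{1-\delta^2}=2\sqrt h/(h+1)$.

For Theorem 1(a), scale the functional so that $\|I-A\|\le\delta$. Take $Gx=Ax-f$, $T=I-G$, and $K_i=\{k,k+1:i_k=i\}$. After step $k$ the relaxed residual is $(1-q_k)r_k$, so $\Sigma\le C\sum r_k^2$. Since each index occurs, (4) gives

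$$\Delta(x_0)\le C\|Gx_0\|^2\le Cl^\alpha\sum r_k^2 .$$

Together with (2), this is (3).

For Theorem 3(a), fill the holes in each $K_i$. For $k\in K_i$ there is $j\in[k-b,k]$ with $i_j=i$, and

$$|G^i(x_k)|^2\le2r_j^2+2b\sum_{\max(0,k-b)\le m<k}|G^i(x_{m+1})-G^i(x_m)|^2 .$$

Hence $\Sigma\le Cb^2\sum r_k^2$, and the last assertion of Lemma 2 applies.

For Theorem 1(b), choose $\alpha<\alpha'<\beta(h)$ and $\eta>0$ with $(\alpha'-\eta)/(1+2\eta)>\alpha$. Since $0<\delta_{\alpha'}<\delta$, Lemma 3 applies with $\alpha'$ and $N=\lfloor l^{1/(1+2\eta)}\rfloor$. Exact steps act on $x-x^*$ as $A$-orthogonal projectors, and their product $U$ has $\|U\|_A^2\ge1-N^{\eta-\alpha'}$. The control followed by its reversal acts as $U^*U$, with the adjoint taken in the same metric. Repeat it periodically, taking for $x_0-x^*$ a top eigenvector. Each period multiplies $\Delta$ by $\|U\|_A^4\ge1-l^{-\alpha}$. The period has length $o(l)$; extend it to $l$ with new decoupled coordinates, each used once and with zero initial error. Theorem 3(b) follows likewise, without the reversal, from a pair with one interval $E$ and a sufficiently small $\eta$. Corollary 1 is immediate.

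For Corollary 2, scale so that $1-\delta\le\mu\le L\le1+\delta$. Take $G=\nabla\Phi$, the sets $K_i$ from Theorem 1(a), and $(Tx)^i=\operatorname{prox}_{g_i}(x^i-\partial_i\Phi(x))$. The map $T$ is $\delta$-Lipschitz. The step $t_k$, with $i=i_k$, lowers $F$ by at least $\mu t_k^2/2$ and satisfies

$$-\partial_i\Phi(x_k)-L_it_k\in\partial g_i(x^i_{k+1}).$$

Since the proximal map is nonexpansive, $|(x_{k+1}-Tx_{k+1})^i|\le4|t_k|$, and then $|(x_k-Tx_k)^i|\le6|t_k|$. Thus $\Sigma\le C\sum t_k^2$. If $k$ is the last occurrence of $i$, the numbers $\partial_i\Phi(x_l)-\partial_i\Phi(x_k)-L_it_k$ are the coordinates of a subgradient of $F$ at $x_l$. Strong convexity and (4) give

$$F(x_l)-\min F\le Cl^\alpha\big(F(x_0)-F(x_l)\big),$$

which implies the assertion. Sharpness follows from Theorem 1(b).

Below, $\vartheta$ is a fixed smooth nondecreasing function equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. Fubini's and Plancherel's theorems give

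$$\alpha(1+\alpha)\langle z,v\rangle=\iint\frac{z'(s)v'(t)}{|t-s|^\alpha}\,ds\,dt=\frac{\Gamma(1-\alpha)}{\pi}\sin\frac{\pi\alpha}2\int|\xi|^{\alpha-1}\widehat{z'}\,\overline{\widehat{v'}}\,d\xi. \tag{5}$$

**Proof of Lemma 1.** (a) Let $z=0$ for $t\le0$ and $z'(t)=t^{\alpha/2-1}\psi(\Lambda^{-1}\ln t)$ for $t>0$, where $0\ne\psi\in C_c^\infty$. Put $v(t)=-z(-t)$. This pair is complementary with one interval $E$. By (5) and dominated convergence, as $\Lambda\to\infty$,

$$\frac{\langle z,v\rangle}{[z][v]}\to\frac{\int_0^\infty\rho^{\alpha/2-1}(1+\rho)^{-\alpha}d\rho}{\int_0^\infty\rho^{\alpha/2-1}|1-\rho|^{-\alpha}d\rho}=\frac{B(\alpha/2,\alpha/2)}{2B(\alpha/2,1-\alpha)}=\cos\frac{\pi\alpha}2 .$$

Multiplying $v$ by the best constant gives the upper bounds.

To obtain compact supports, take a smooth $\zeta$ equal to $1$ on $[-1,1]$ and to $0$ off $[-2,2]$. In the example, multiply both functions by $\zeta(t/R)$ and take $E=[0,2R]$. In a general pair, multiply $v$ by $\zeta(t/R)$ and $z$ by $\zeta(t/3R)$, and add $\pm[3R,6R]$ to $E$. By scaling, the changes have seminorm $O(R^{-\alpha/2})$.

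For the lower bounds, let $(z,v)$ be any complementary pair with $z$ nonconstant. Put $c_0=\kappa\alpha(1-\alpha)$ and

$$a(t)=\int_{-\infty}^t\frac{z'(s)\,ds}{(t-s)^\alpha},\qquad D_\pm w(t)=c_0\int_0^\infty\frac{w(t)-w(t\mp r)}{r^{2-\alpha}}\,dr .$$

The operators $D_\pm$ are mutually adjoint, with symbols $(\pm i\xi)^{1-\alpha}/\Gamma(1-\alpha)$. Abel's inversion formula reads $D_+a=z'$.

Call the components of the complement of $E$ *gaps*. Set $w=a$ on $E$, $w=a(q)$ on each bounded gap $(p,q)$, and $w=0$ on the two unbounded gaps. Then $w$ has bounded variation and compact support, so $D_-w$ is integrable. Also $\int wv'=0$. Introduce

$$P(t)=\int_0^\infty\frac{(z(t)-z(t-r))^2}{r^{2+\alpha}}dr,\qquad Q(t)=\int_0^\infty\frac{(w(t)-w(t+r))^2}{r^{2-\alpha}}dr,$$

$$H=\int az'=\frac{\alpha(1+\alpha)}2\int P,\qquad W=\int wD_-w=\frac{c_0}2\int Q .$$

Since $H=\int wz'=\int aD_-w$, we have $H-W=\int(a-w)D_-w$. Only bounded gaps contribute: $a=w=0$ on the leftmost gap, and $D_-w=0$ on the rightmost.

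On a bounded gap $(p,q)$, integration by parts gives

$$a'(t)=-\alpha(1+\alpha)\int_{-\infty}^p\frac{z(t)-z(s)}{(t-s)^{2+\alpha}}ds,$$

so $a'(t)^2\le\alpha^2(1+\alpha)(t-p)^{-1-\alpha}P(t)$. Two more applications of Cauchy–Schwarz yield

$$|a(t)-a(q)|^2\le\alpha(1+\alpha)\big((t-p)^{-\alpha}-(q-p)^{-\alpha}\big)\int_p^qP,$$

$$|D_-w(t)|^2\le\frac{c_0^2}{1-\alpha}(q-t)^{\alpha-1}Q(t).$$

By the beta integral,

$$\int_p^q(q-t)^{\alpha-1}\big((t-p)^{-\alpha}-(q-p)^{-\alpha}\big)dt=\frac{\kappa^{-1}-1}{\alpha}.$$

Summing over the gaps, we get $|H-W|\le2\sqrt{(1-\kappa)HW}$. Hence $W\le K^2H$ with $K=\sqrt{1-\kappa}+\sqrt{2-\kappa}$. If $E$ is one interval, there are no bounded gaps and we may take $K=1$.

Finally, $H=\int w(z-v)'$ and

$$W=\frac{\sin(\pi\alpha/2)}{2\pi\Gamma(1-\alpha)}\int|\xi|^{1-\alpha}|\hat w|^2d\xi .$$

By (5) and Cauchy–Schwarz, $H^2\sin^2(\pi\alpha/2)\le\frac12\alpha(1+\alpha)W[z-v]^2$. Therefore $[z]\sin(\pi\alpha/2)\le K[z-v]$.

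(b) Let $0<\alpha'<\alpha$, let $(z,v)$ be complementary, and put $y=z-v$. Fix a nonzero smooth $\psi\ge0$ supported in $[2,3]$. For real $a,\lambda$ and $r>0$, the pair

$$\tilde z(t)=z(a+r\vartheta(t)),\qquad\tilde v(t)=v(a+r\vartheta(t))+\lambda\big(y(a+r)-y(a)\big)\psi(t)$$

is complementary. Integrate the inequality $\delta_{\alpha'}^2[\tilde z]_{\alpha'}^2\le[\tilde z-\tilde v]_{\alpha'}^2$ against $r^{-2-\alpha}da\,dr$. Use the identity

$$\iint\big(y(a+r\theta_1)-y(a+r\theta_2)\big)^2r^{-2-\alpha}da\,dr=|\theta_1-\theta_2|^{1+\alpha}[y]_\alpha^2,$$

its polarization, and the same identity for $z$. The result is

$$\delta_{\alpha'}^2k_0[z]_\alpha^2\le(k_0-\lambda k_1+\lambda^2[\psi]_{\alpha'}^2)[y]_\alpha^2,$$

where

$$k_0=\iint_{s<t}\frac{(\vartheta(t)-\vartheta(s))^{1+\alpha}}{(t-s)^{2+\alpha'}}ds\,dt,$$

$$k_1=\iint_{s<1<t}\frac{1+(1-\vartheta(s))^{1+\alpha}-\vartheta(s)^{1+\alpha}}{(t-s)^{2+\alpha'}}\psi(t)\,ds\,dt .$$

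Both numbers are finite, positive and independent of the pair. A small $\lambda>0$ gives $\delta_{\alpha'}\le c\,\delta_\alpha$ with $c<1$. By (a), $\delta_\alpha>0$.

(c) Since $v$ may be rescaled, $\sqrt{1-\delta_\alpha^2}$ is the supremum of $\langle z,v\rangle/([z][v])$ over compactly supported complementary pairs with $z,v\ne0$. By (a) it is at least $\cos(\pi\alpha/2)$, so only an upper bound is needed.

Let $g_r(t)$ be the mean of $g$ over $[t-r/2,t+r/2]$. Then $\langle z,v\rangle=\int_0^\infty(z_r',v_r')_{L^2}\,r^{-\alpha}dr$. Put

$$J(r)=\int z_r'(t)\int_r^\infty\frac{v_r(t+\rho)-v_r(t-\rho)}{\rho^2}\,d\rho\,dt .$$

Let $S(x)=4x^{-2}\sin^2(x/2)$ and $m(x)=2\int_x^\infty\rho^{-2}\sin\rho\,d\rho$. The function $m$ equals $2\ln(1/x)+O(1)$ on $(0,1]$ and is bounded on $[1,\infty)$. By Plancherel's theorem,

$$\int_0^\infty J(r)r^{-\alpha}dr=\frac{\int_0^\infty S(x)m(x)x^{-\alpha}dx}{\int_0^\infty S(x)x^{-\alpha}dx}\langle z,v\rangle=\Big(\frac2{1-\alpha}+O(1)\Big)\langle z,v\rangle. \tag{6}$$

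The modulus of the inner integral in $J(r)$ is at most

$$\int_{|\rho|>r}\frac{|v_r(t+\rho)|-|v_r(t)|}{\rho^2}d\rho+\frac2r|v_r(t)| .$$

The first term is a Fourier multiplier, bounded by $\pi|\xi|$, applied to $|v_r|$. Its $L^2$ norm is thus at most $\pi\|v_r'\|$. Let $d(t)$ be the distance from $t$ to $E$. Since $z_r'=0$ where $d>r/2$,

$$|J(r)|\le\|z_r'\|\Big(\pi\|v_r'\|+\frac2r\Big(\int_{d\le r}v^2\Big)^{1/2}\Big).$$

Consequently the left side of (6) is at most $[z]\big(\pi[v]+2(\int v^2d^{-1-\alpha})^{1/2}\big)$.

The Hardy inequality of Loss and Sloane [9] states that, for $g\in C_c^\infty(p,q)$,

$$\iint_{p<s<t<q}\frac{(g(t)-g(s))^2}{(t-s)^{2+\alpha}}ds\,dt\ge k_\alpha\int_p^qg^2\Big(\frac1{t-p}+\frac1{q-t}\Big)^{1+\alpha}dt,$$

where

$$k_\alpha=\frac{2^{-1-\alpha}B\big(1+\frac\alpha2,\frac{1-\alpha}2\big)-1}{1+\alpha}\sim\frac1{4(1-\alpha)}\qquad(\alpha\to1).$$

By density it holds for smooth functions vanishing at $p$ and $q$. Apply it to $v$ on each gap, truncating the unbounded gaps beyond the support of $v$. We get $\int v^2d^{-1-\alpha}\le[v]^2/k_\alpha$. Substitution in (6) proves (c). ∎

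**Proof of Lemma 2.** Interpolate the points by $x(t)=x_0+\sum_k(x_{k+1}-x_k)\vartheta(t-k)$. In the same way, let $v^i(t)$ interpolate the sequence equal to $0$ for $k\in K_i$ and to $(x_k-Tx_k)^i$ otherwise. The pair $(x^i,v^i)$ is complementary, with $E$ the union of those $[k,k+1]$ whose ends both lie in $K_i$.

Put $\rho=x-Tx-v$. Then $\sum_{k=0}^l\|\rho(k)\|^2\le\Sigma$, and almost everywhere on $[k,k+1]$

$$\|\rho'\|\le C\big(\|x_{k+1}-x_k\|+\|\rho(k)\|+\|\rho(k+1)\|\big).$$

Hence the compactly supported function $\rho(t)-\rho(0)\vartheta(-t)-\rho(l)\vartheta(t-l)$ and its derivative have squared $L^2$ norms at most $C\Sigma$. By (5), $[\rho]^2\le C\Sigma$. Since $T$ is $\delta$-Lipschitz, $[Tx]\le\delta[x]$. Therefore

$$\delta_\alpha[x]\le[x-v]=[Tx+\rho]\le\delta[x]+C\sqrt\Sigma .$$

If each $K_i$ consists of consecutive integers, Lemma 1(a) lets us replace $\delta_\alpha$ by $\sin(\pi\alpha/2)$. In either case $[G(x)]^2\le4[x]^2\le C\Sigma$.

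Formula (5) and Cauchy–Schwarz give $|g(t)-g(s)|^2\le C|t-s|^\alpha[g]^2$. Apply this to each $G^i(x(t))$ and sum over $i$ to obtain (4). ∎

**Proof of Lemma 3.** The coordinates will be translates, dilates and reflections of $z$. After an affine change of variable, assume that $E$ and both supports lie in $[0,1]$. Constants may depend on the pair and on $\eta$, but not on $N$. Put

$$M=\lceil N^{\eta/3}\rceil,\qquad R=N^{3/(1-\alpha)},\qquad\tau_j=e^{j/M},$$

$$\chi(\tau)=\vartheta(1+\ln N\tau)\,\vartheta(1-\ln(\tau/R)).$$

Thus $\chi=1$ on $[1/N,R]$, and $\chi=0$ off $[1/(eN),eR]$. To each $g\in\operatorname{span}(z,v)$ assign the vector function $\mathbf g$ on $[0,1]$ with coordinates

$$\mathbf g^{j,m,\pm}(t)=M^{-1}\big(\chi(\tau_j)\tau_j^{1+\alpha}\big)^{1/2}g(\pm t/\tau_j+m/M),\qquad j,m\in\mathbb Z .$$

Keep the finitely many indices for which $\chi(\tau_j)\ne0$ and the argument of $g$ meets $[0,1]$. For each $j$ and $t$, only $O(M)$ arguments lie in $[0,1]$. Hence

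$$\|\mathbf g'(t)\|^2\le CM^{-1}\sum_j\chi(\tau_j)\tau_j^{\alpha-1}\le CN^{1-\alpha}. \tag{7}$$

We first compute inner products. For $g_1,g_2\in\operatorname{span}(z,v)$, let $\Psi(r)=\int(g_1(s+r)+g_1(s-r))g_2(s)\,ds$. Poisson's formula gives, for $\phi\in C_c^\infty$ and $p\ge2$,

$$\Big|M^{-1}\sum_m\phi(m/M)-\int\phi\Big|\le C_pM^{-p}\|\phi^{(p)}\|_{L^1}.$$

Apply it to the sum over $m$, and then to the sum over $j$ in the variable $\ln\tau$. The total error is at most $C_pM^{-p}R^2$. For large $p$ we obtain, uniformly in $s$ and $t$,

$$(\mathbf g_1(t),\mathbf g_2(s))=\int_0^\infty\chi(\tau)\tau^\alpha\,\Psi\Big(\frac{t-s}\tau\Big)d\tau+O(N^{-3}).$$

By the definition of the seminorm,

$$\int_0^\infty\tau^\alpha\big(\Psi(0)-\Psi(r/\tau)\big)d\tau=|r|^{1+\alpha}\langle g_1,g_2\rangle .$$

For $1/N\le|r|\le1$ we have $\Psi(r/\tau)=0$ when $\tau\le1/N$, while the range $\tau\ge R$ contributes $O(R^{\alpha-1})=O(N^{-3})$. So at the points $t_a=a/N$, $0\le a\le N$,

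$$(\mathbf g_1(t_a),\mathbf g_2(t_{a'}))=c_1-c_2\mathbf 1_{a=a'}-\langle g_1,g_2\rangle|t_a-t_{a'}|^{1+\alpha}+O(N^{-3}), \tag{8}$$

where $c_1,c_2$ do not depend on $a,a'$, and $c_2=O(N^{-1-\alpha})$.

Next we construct the matrix. Put $y=z-v$ and $\gamma=[y]/[z]\in(0,\delta]$. Then $\langle\gamma z+y,\gamma z-y\rangle=0$. On the space of vectors $\sigma\in R^{N+1}$ with zero sum, define

$$Z\sigma=\sum\sigma_a\mathbf z(t_a),\qquad Y\sigma=\sum\sigma_a\mathbf y(t_a),\qquad P=\gamma Z+Y,\qquad Q=\gamma Z-Y .$$

By (8), $\|P^*Q\|\le\epsilon:=CN^{-1-\alpha}$. Let $\Pi$ be the spectral projector of $PP^*$ for $(\epsilon,\infty)$. Then $\|(I-\Pi)P\|\le\sqrt\epsilon$. Also $\epsilon\|\Pi Q\sigma\|^2\le\|P^*Q\sigma\|^2$, so $\|\Pi Q\|\le\sqrt\epsilon$. The symmetric matrix $B=\gamma(2\Pi-I)$ has norm at most $\delta$, and

$$\|BZ-Y\|=\|(\Pi-I)P+\Pi Q\|\le2\sqrt\epsilon .$$

Replace $\mathbf z,\mathbf v$ by $(\mathbf z,\mathbf z),(\mathbf v,\mathbf v)$, and set

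$$A=\begin{pmatrix}I&-B\\-B&I\end{pmatrix},\qquad f=A\mathbf z(0)-\mathbf v(0).$$

Then $a_{ii}=1$ and $\|I-A\|\le\delta$. Taking $\sigma=e_a-e_0$ gives

$$\|A\mathbf z(t_a)-f-\mathbf v(t_a)\|^2\le C\epsilon. \tag{9}$$

Now we choose the control. Let $S_a$ be the set of indices whose argument meets $E$ for $t\in[t_a,t_{a+1}]$. Since $\tau_j\ge1/(eN)$,

$$|S_a|\le b:=CM^2\ln N=o(N^\eta).$$

The control lists $S_0,S_1,\dots,S_{N-1}$ in turn. Its length is $l\le Nb$. If $E$ is one interval, each index belongs to consecutive sets $S_a$, so the pauses are at most $2b$. On $[t_a,t_{a+1}]$, the coordinates of $\mathbf z$ outside $S_a$ are constant. Freeze those that lie in no $S_a$ at their values in $\mathbf z(0)$, and regard the functional as depending on the others. This makes the control complete and preserves the spectral bounds and the remaining residuals.

Define comparison points $\xi_0=\mathbf z(0),\dots,\xi_l=\mathbf z(1)$ by passing from $\mathbf z(t_a)$ to $\mathbf z(t_{a+1})$ one coordinate at a time, in the order of the control. Let $\rho_k$ and $\rho_k'$ be the $i_k$-th residuals at $\xi_k$ and $\xi_{k+1}$. For $i\in S_a$ the function $\mathbf v^i$ has a zero in $[t_a,t_{a+1}]$. Hence (7) and (9) give $\rho_k^2+\rho_k'^2\le C\epsilon$.

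Run the exact process from $x_0=\xi_0$, and put $D_k=(A(x_k-\xi_k),x_k-\xi_k)$. Since $a_{ii}=1$, the quantity $(Aw,w)-(Aw,e_i)^2$ is unchanged when a multiple of $e_i$ is added to $w$. Therefore $D_{k+1}-\rho_k'^2=D_k-(r_k-\rho_k)^2$. Summing over $k$ gives

$$D_l+\sum(r_k-\rho_k)^2=\sum\rho_k'^2\le CbN^{-\alpha}.$$

By (2), $\Delta(x_0)-\Delta(x_l)=\sum r_k^2\le CbN^{-\alpha}=o(N^{\eta-\alpha})$.

Finally, $D_l\to0$, and (8) gives $\|\xi_l-\xi_0\|^2\to4[z]^2>0$. Thus

$$4\Delta(x_0)\ge(A(x_l-x_0),x_l-x_0)\ge c>0$$

for large $N$, which completes the proof. ∎

## CITED LITERATURE

[1] A. M. Ostrowski, Rend. Mat. e Appl. (5), **14**, 140 (1954).

[2] S. Schechter, Comm. Pure Appl. Math., **12**, 313 (1959).

[3] Yu. I. Lyubich, Dokl. Akad. Nauk SSSR, **173**, No. 1, 37 (1967).

[4] P. Oswald, Computing, **52**, 245 (1994); see also P. Oswald, W. Zhou, arXiv:1510.04727.

[5] M. Hong, X. Wang, M. Razaviyayn, Z.-Q. Luo, Math. Program., **163**, 85 (2017); arXiv:1310.6957.

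[6] G. Zames, P. L. Falb, SIAM J. Control, **6**, 89 (1968).

[7] H. Helson, G. Szegő, Ann. Mat. Pura Appl., **51**, 107 (1960).

[8] Y. Meyer, F. Sellan, M. S. Taqqu, J. Fourier Anal. Appl., **5**, 465 (1999).

[9] M. Loss, C. Sloane, J. Funct. Anal., **259**, 1369 (2010).
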